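\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\bt}{\tilde\beta}
\newcommand{\bh}{\hat\beta}
\newcommand{\one}{\mathbf 1}
\newcommand{\br}{\mathbf r}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\Ol}{\mathcal O}
\newcommand{\Cl}{\mathcal C}
\newcommand{\lm}{\ell_{\max}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Regression Model With Exchangeable Errors:\\ An Asymptotically Sharp Leverage Condition for the Positive-Rule Stein Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:} We ask for which regression designs the classical positive-rule Stein estimator dominates least squares, under prediction loss, for every exchangeable error law with finite variance. The model has $n$ observations, $p$ coefficients, an unrestricted intercept and $q$ suspected restrictions.

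Let $q\to\infty$ and $p=o(n)$, with the largest leverage in the tested subspace $o(q^2)$ times the average. For symmetric errors, the normal-theory limit $2$ on the shrinkage constant is then replaced by an explicit function $d^*$ of the leverages. Below $d^*$, dominance eventually holds for all parameters and all laws at once. Above $d^*$ it fails for an i.i.d.\ law. In particular the usual constant is safe if the leverages stay a fixed proportion below twice their average, and the factor two cannot be increased. Skewed errors require exactly one more condition on the design.

We also give a bound for moderate dimensions. In a one-way layout with at least $26$ groups, each of size at least two, the usual estimator dominates for all exchangeable laws with finite variance if and only if the group sizes are equal.

\vspace{9pt}\noindent{\it Key words and phrases:} Distribution-free dominance, Exchangeable errors, Leverage, Outlier, Permutation moments, Positive-rule shrinkage estimator.
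\end{quotation}

\section{Introduction}
The risk of the least squares (LS) estimator depends on the errors only through their first two moments. A user who replaces it by a Stein-type estimator would like to know whether the promised improvement is equally free of distributional assumptions.

We work with the model
\begin{equation}\label{model}
y=X\beta+\epsilon,
\end{equation}
in which $X$ is a fixed $n\times p$ matrix of rank $p$ and $m=n-p\ge1$. The restriction $H\beta=h$ is suspected, where $H$ is $q\times p$ of rank $q\ge3$. Throughout, the model has an \emph{unrestricted intercept}: the vector of ones is $\one=X\beta_0$ for some $\beta_0$ with $H\beta_0=0$. Errors always have finite second moments. Three classes of error laws will be distinguished:
\begin{enumerate}
\item[(a)] spherical laws, to which elliptically contoured laws with a known scatter matrix reduce;
\item[(b)] laws with independent and identically distributed (i.i.d.) coordinates;
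\item[(c)] exchangeable laws.
\end{enumerate}
Class (c) contains the other two. A law is called \emph{symmetric} if $\epsilon$ and $-\epsilon$ have the same distribution.

Class (a) is well understood. The positive-rule shrinkage estimator (PRSE), which goes back to James and Stein (1961) and Baranchik (1970), dominates LS for all shrinkage constants
\begin{equation}\label{d0}
0<d\le 2d_0,\qquad d_0=\frac{(q-2)m}{q(m+2)},
\end{equation}
and $d_0$ is the usual choice. For this theory see Cellier et al.\ (1989), Srivastava and Bilodeau (1989) and Fourdrinier et al.\ (2018, Chapter 6). Arashi et al.\ (2012) compared the LS, restricted, preliminary test, Stein-type and positive-rule estimators under elliptical errors, and concluded that the normal-theory ordering in Saleh (2006) is robust. In \eqref{d0} the design enters only through $q$ and $m$.

Classes (a) and (b), however, share only the normal laws (Kelker, 1970). A heavy-tailed spherical law inflates all the errors together, so it does not describe an isolated bad observation; see Breusch et al.\ (1997). Outside class (a), Ullah et al.\ (1983) approximated the risk of Stein-rule estimators in terms of skewness and kurtosis. Shinozaki (1984) treated independent coordinates and Xu (1997) sign-invariant vectors, with conditions that involve moments of the law. Fathi et al.\ (2022) obtained high-dimensional risk bounds from Stein kernels and zero-bias couplings of the noise. The conditions in these works refer to the error law, which is unknown.

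Our aim is to find conditions that refer to the design alone, and to do so for the PRSE itself. We define a number $d^*\in[0,2]$ from the leverages of the tested subspace. Suppose that $q\to\infty$, $p=o(n)$, and the ratio of the largest leverage to the average is $o(q^2)$. Then $d^*$ asymptotically separates the constants $d$ that give dominance for all symmetric laws in (c) from those that fail for a symmetric law in (b). The reason is that no exchangeable law defeats the PRSE earlier than a single outlier in a random position does.

If $\kappa$ is the coefficient of variation of the leverages, then $d^*\ge2-\kappa^2$, and equality is attained. In the regime above, the usual constant is therefore safe when $\kappa$ stays below $1$, and in particular when the leverages stay below twice their average. Both quantities are familiar. Box and Watson (1962) showed that the spread of the leverages governs the robustness of the level of the $F$ test (see Xia et al., 2026, for recent work). Twice the average is the rule of thumb of Hoaglin and Welsch (1978) for flagging a leverage point.

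Section 2 introduces the estimators and the index $d^*$. Section 3 reduces the quadratic risk to permutation averages, and Section 4 contains the dominance results. Section 5 discusses their scope. The longer proofs are collected in the Appendix.

\section{Estimators and the Leverage Index}
Put $C=X'X$ and $V_1=(HC^{-1}H')^{-1}$. The LS and restricted LS estimators are
\[
\bt=C^{-1}X'y,\qquad \bh=\bt-C^{-1}H'V_1(H\bt-h).
\]
With $S^2=\|y-X\bt\|^2/m$, the $F$ statistic is $\mathcal L_n=\|X(\bt-\bh)\|^2/(qS^2)$. The PRSE with constant $d>0$ is
\begin{equation}\label{prse}
\bh^{S+}_d=\bt-\psi\,(\bt-\bh),\qquad \psi=\min(1,d/\mathcal L_n),
\end{equation}
where $\psi=1$ if $\bt=\bh$.

\begin{rem}
Among the four competitors of LS in Arashi et al.\ (2012), only the PRSE can dominate throughout class (b). The restricted and preliminary test estimators already fail under normality (Sclove et al., 1972). The untruncated Stein-type estimator has unbounded risk whenever $\epsilon$ has an atom at which $S^2>0$, since $\beta$ can be chosen to make $\mathcal L_n$ arbitrarily small at that atom.
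\end{rem}

The orthogonal projections on the tested subspace and on the residual space are
\[
P=XC^{-1}H'V_1HC^{-1}X',\qquad M=I-XC^{-1}X'.
\]
They have ranks $q$ and $m$, and $PM=0$, $P\one=M\one=0$. Define
\[
\ell_i=\frac{nP_{ii}}q,\qquad \kappa^2=\frac1n\sum_i(\ell_i-1)^2,\qquad \br=(M_{11},\dots,M_{nn})'.
\]
The relative leverages $\ell_i$ have average $1$. Their maximum satisfies $1+\kappa^2\le\lm\le n/q$. Let $L$ be drawn uniformly from $\ell_1,\dots,\ell_n$. For $s,x\ge0$ put
\begin{equation}\label{phi}
\phi_s(x)=\begin{cases}s-x,& s+x\le1,\\[2pt] \dfrac{1-2x}{s+x},& s+x\ge1.\end{cases}
\end{equation}
The \emph{leverage index} of the design is
\begin{equation}\label{dstar}
d^*=\sup\{d>0:\ G(d)\le0\},\qquad G(d)=\max_{1/2\le s\le1}\ \frac1n\sum_{i=1}^n\phi_s(\ell_i/d),
\end{equation}
with $d^*=0$ if the set is empty. The function $G$ is continuous and increasing, so $d^*$ is easy to compute.

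\begin{lem}\label{lphi}
\begin{enumerate}
\item[(i)] $\phi_s$ is decreasing and $3$-Lipschitz, with values in $[-2,1]$. For $s\le2$ the function $\phi_s(x)-1/(1+x)$ is nonincreasing.
\item[(ii)] $\phi_s(x)\le(2s+1)/(s+x)-2$ for $s>0$, with equality if $s+x\ge1$.
\item[(iii)] $\phi_s\le\phi_{1/2}$ for $s\le\frac12$, and $(s+\frac12)\phi_s(x)$ is nonincreasing in $s\ge1$.
\end{enumerate}
\end{lem}
\begin{proof}
The slopes of the two branches are $-1$ and $-(2s+1)/(s+x)^2$. On the second branch $s+x\ge\max(1,s)$, and $2s+1\ge s^2$ for $s\le2$. This gives (i). On the first branch, the difference of the two sides in (ii) is $\{(1-x)^2-s^2\}/(s+x)\ge0$.

For $s,x\le\frac12$ we are on the first branch, and for $x\ge\frac12$ both branches are nondecreasing in $s$. Finally, for $s\ge1$ the $s$-derivative of $(s+\frac12)\phi_s(x)$ is $-2(x-\frac12)^2/(s+x)^2$.
\end{proof}

Let $\Cl$ be the class of nonnegative random variables $U$ with $E\phi_s(U)\le0$ for all $s\in[\frac12,1]$. By Lemma \ref{lphi}(iii), the inequality then holds for all $s\ge0$. Note that $L/d\in\Cl$ exactly when $d\le d^*$.

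It will turn out that $L$ describes a single outlier, while weighted averages of copies of $L$ describe all other error patterns. Jensen's inequality does not compare the two, because $\phi_s$ has a concave corner at $x=1-s$. The next theorem takes its place.

\begin{thm}\label{closure}
Every finite convex combination of independent members of $\Cl$ belongs to $\Cl$.
\end{thm}

\begin{thm}\label{bounds}
For every design,
\[
\max\{2\min_i\ell_i,\ 2-\kappa^2\}\le d^*\le2,
\]
and hence $d^*\ge3-\lm$. Moreover $d^*=2$ if and only if all $\ell_i=1$. If every $\ell_i$ is $0$ or $b$, then $d^*=(3-b)^+=(2-\kappa^2)^+$.
\end{thm}
Both theorems are proved in the Appendix. We shall use the first in the following quantitative form.

\begin{lem}\label{margin}
\begin{enumerate}
\item[(i)] Let $0<d<d^*$ and let $Y$ be a convex combination of independent copies of $L$. Then $E\phi_s(Y/d)\le-(d^*-d)/9$ for $0\le s\le2$.
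\item[(ii)] If $d>d^*$, then $G(d)\ge\min(4,d-d^*)/16$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $Y\ge0$ have mean $1$, and let $0<d_1<d_2$ and $s\le2$. Lemma \ref{lphi}(i) and the Cauchy--Schwarz inequality give
\begin{equation}\label{gap}
E\phi_s\Big(\frac Y{d_2}\Big)-E\phi_s\Big(\frac Y{d_1}\Big)\ge E\frac{(d_2-d_1)Y}{(d_2+Y)^2}\ge(d_2-d_1)A^2,
\end{equation}
where $A=E\{Y/(d_2+Y)\}$. Also $E\phi_1(Y/d_2)=1-3A$.

For (i) take $d_1=d$ and $d_2=d^*$. By Theorem \ref{closure}, $Y/d^*\in\Cl$, so $E\phi_s(Y/d^*)\le0$ and $A\ge\frac13$.

For (ii) take $Y=L$ and $d_2=d$. If $A<\frac14$, then $G(d)\ge1-3A>\frac14$. Otherwise apply \eqref{gap} with $d_1\in(d^*,d)$ and an $s$ attaining $G(d_1)>0$, and let $d_1\downarrow d^*$.
\end{proof}

\section{Quadratic Risk of the Estimators}
We use the prediction risk $R(\beta^*;\beta)=E(\beta^*-\beta)'C(\beta^*-\beta)$. Let $\Pi=I-\one\one'/n$ and $\nu=n-1$, and put
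\[
\sigma^2=\frac{E\|\Pi\epsilon\|^2}{\nu},\qquad \Delta^2=\frac{(H\beta-h)'V_1(H\beta-h)}{\sigma^2}.
\]
We assume $\sigma^2>0$. For i.i.d.\ errors it is the common variance.

We have $Z:=X(\bt-\bh)=\theta+P\epsilon$, where $\theta=XC^{-1}H'V_1(H\beta-h)$ runs over the range of $P$. Write $\theta=tu$ with $t\ge0$ and $u$ a unit vector in that range, so that $t^2=\sigma^2\Delta^2$. Define
\[
\zeta=u'\epsilon,\quad v=\|P\epsilon\|^2,\quad c=dqS^2,\quad c_0=dq,\quad z=\|Z\|^2=t^2+2t\zeta+v.
\]
With $z^*=\max(z,c)$ we have $\psi z^*=c$. The loss of the PRSE minus that of LS is
\begin{equation}\label{D}
\D=\psi^2z-2\psi Z'\epsilon=-c+\psi\,(t^2+c-v).
\end{equation}
The second form follows from $2Z'\epsilon=z+v-t^2$, on treating $\psi=1$ and $\psi=c/z$ separately.

Setting $\zeta=0$ in \eqref{D} gives $\Phi(t^2,v,c)$, where
\[
\Phi(\tau,v,c)=c\,\phi_{\tau/c}(v/c)=\begin{cases}\tau-v,&\tau+v\le c,\\ c(c-2v)/(\tau+v),&\tau+v>c.\end{cases}
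\]
The function $\Phi$ is $3$-Lipschitz in $v$ and $2$-Lipschitz in $c$, and $|\Phi|\le2c$. Put $K^*=\max(t^2+v,c)$. Then $|\psi-c/K^*|\le2t|\zeta|/K^*$ and $|t^2+c-v|\le2K^*$, so
\begin{equation}\label{crude}
|\D-\Phi(t^2,v,c)|\le4t|\zeta|.
\end{equation}

By a \emph{permutation law} we mean the law of a uniformly permuted fixed vector $e$ with $\one'e=0$ and $\|e\|^2=\nu$. The vector may also be multiplied by one independent random sign, and the law is then called \emph{signed}.

Now $\D$ depends on $\epsilon$ only through $\Pi\epsilon$, and it is homogeneous of degree two in $(\theta,\epsilon)$. An exchangeable law of $\Pi\epsilon$ is a mixture of permutation laws scaled by $\sqrt T$, where $T=\|\Pi\epsilon\|^2/\nu$. In the symmetric case these laws can be taken signed. Suppose that $E\D\le-A/(B+t^2)$ for all $\theta$ under each of them, with constants $A,B>0$. Then, by Jensen's inequality,
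\begin{equation}\label{mix}
R(\bt;\beta)-R(\bh_d^{S+};\beta)\ge A\,E\frac{T^2}{BT+t^2}\ge\frac{A\sigma^2}{B+\Delta^2}.
\end{equation}

Two reference laws are needed. One is the normal law $\N=N_n(0,\Pi)$. The other is the \emph{outlier law} $\Ol$, the permutation law of $\sqrt n$ times the $I$th column of $\Pi$, with $I$ uniform. Under $\Ol$,
\[
\zeta=\sqrt n\,u_I,\qquad v=q\ell_I,\qquad c=c_0\,nM_{II}/m.
\]
The next lemma is a convenient form of the classical permutation moment calculations; compare Box and Watson (1962).

\begin{lem}\label{moments}
Under a permutation law the following hold.
\begin{enumerate}
\item[(i)] $E\zeta^2=1$, $Ev=q$, $Ec=c_0$, $c\le c_0\nu/m$ and $E|c-c_0|\le2c_0p/m$.
\item[(ii)] $E(c\zeta)=0$ if the law is signed or if $P\br=0$.
\item[(iii)] There are numbers $\gamma_1,\gamma_2$ such that $EQ=\gamma_1E_\N Q+\gamma_2E_\Ol Q$ for every homogeneous quartic polynomial $Q(\epsilon)$. They satisfy
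\[
\gamma_1+\gamma_2=1-\frac{2\gamma_1}\nu,\qquad 0\le\gamma_1\le\bar\gamma:=\frac{\nu(\nu-1)}{(\nu-2)(\nu+1)}\le\frac65,\qquad|\gamma_2|\le1.
\]
In particular $EQ\le\max(\bar\gamma E_\N Q,\,E_\Ol Q)$ if $Q\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) follows from $E\epsilon\epsilon'=\Pi$, $\|M\epsilon\|^2\le\nu$ and $E|c-c_0|=2E(c-c_0)^+$.

The permutation average of a polynomial is a polynomial in the power sums $p_j=\sum e_i^j$, and $p_1=0$. For the cubic $c\zeta$ it is thus a fixed multiple of $p_3$. Under $\Ol$ we have $p_3\ne0$, while $E_\Ol(c\zeta)$ is proportional to $u'\br$. This proves (ii), the signed case being obvious.

For a quartic, the average is a linear combination of $p_2^2$ and $p_4$. Their expectations are $\nu(\nu+2)$ and $3\nu^2/n$ under $\N$, and $\nu^2$ and $\nu(\nu^2-\nu+1)/n$ under $\Ol$. Matching both gives the stated relation between $\gamma_1$ and $\gamma_2$, together with
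\[
np_4/\nu=\nu^2-\nu+1-\gamma_1(\nu-2)(\nu^2-1)/\nu .
\]
Since $np_4\ge\nu^2$, we get $\gamma_1\le\bar\gamma$. The choice $Q=(\epsilon_1-\epsilon_2)^2(\epsilon_3-\epsilon_4)^2$, which vanishes under $\Ol$, shows that $\gamma_1\ge0$. The remaining bounds use $\nu\ge q+m\ge4$.
\end{proof}

For example, $E_\N(\zeta^2v)=q+2$ and $E_\Ol(\zeta^2v)\le q\lm$, so that
\begin{equation}\label{zv}
E(\zeta^2v)\le2q\lm.
\end{equation}

\begin{lem}\label{couple}
Any permutation law can be coupled with a convex combination $Y$ of independent copies of $L$ so that $E|v-qY|\le4\sqrt q$.
\end{lem}
\begin{proof}
Let $e_j$ be placed in position $\pi(j)$. Put $w_j=e_j^2/\nu$ and $Y_\pi=\sum_jw_j\ell_{\pi(j)}$. Then
\[
v=\frac{q\nu}nY_\pi+W,\qquad W=\sum_{i\ne j}P_{ij}\epsilon_i\epsilon_j .
\]
Under $\N$, $W$ has mean $q/n$ and variance at most $2q$. Under $\Ol$, $W=2P_{II}-q/n$. Lemma \ref{moments}(iii) gives $EW^2\le3q$.

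We now use the rank coupling of H\'ajek (1961). Label the positions so that $\ell_1\le\dots\le\ell_n$. Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and let $\pi(j)$ be the rank of $U_j$. Put $L_j=\ell_{\lceil nU_j\rceil}$ and $Y=\sum_j w_jL_j$. Let $J(x)=\Pr(L>x)$, and let $J_n$ be its empirical version based on the $L_j$. Since $\int J=1$,
\begin{align*}
E|L_j-\ell_{\pi(j)}|&=E\,\frac1n\sum_i|L_{(i)}-\ell_i|=E\int|J_n-J|\\
&\le\int_0^{\lm}\sqrt{J/n}\le\sqrt{\lm/n}\le q^{-1/2}.
\end{align*}
Hence $E|v-qY|\le\sqrt{3q}+q/n+\sqrt q\le4\sqrt q$.
\end{proof}

\begin{lem}\label{iid}
If $E\D>0$ for some $\theta$ under $\Ol$, then the PRSE has larger risk than LS at that $\theta$ for some i.i.d.\ law with mean zero. If $E\D>0$ under the signed version of $\Ol$, the i.i.d.\ law can be taken symmetric.
\end{lem}
\begin{proof}
Let each error be $\sqrt n$ with probability $\xi$ and $0$ otherwise. In the first case subtract the mean, which does not affect $\D$. In the second case attach independent random signs. Since $\D=0$ when no outlier occurs, the risk difference is $n\xi E\D+O(\xi^2)$ as $\xi\to0$.
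\end{proof}
The function $\D$ is continuous in $\epsilon$ and grows at most quadratically. Adding a small independent normal error therefore gives examples with smooth positive densities.

\section{Comparison}
We say that \emph{condition (E)} holds if the errors are exchangeable with finite second moments, and either they are symmetric or the design satisfies
\begin{equation}\label{skew}
P\br=0 .
\end{equation}
The main result compares $\bh_d^{S+}$ with $\bt$ on both sides of $d^*$.

\begin{thm}\label{main}
For $d>0$ put
\[
\varepsilon=\frac{54\,p}m+\frac{216}{d\sqrt q}+\frac{72\sqrt{\lm}}{d^{3/2}q}.
\]
\begin{enumerate}
\item[(i)] If $d<d^*-\varepsilon$, then under (E), for every $\beta$,
\[
R(\bt;\beta)-R(\bh^{S+}_d;\beta)\ge\frac{d^*-d-\varepsilon}9\cdot\frac{d^2q^2\sigma^2}{dq+\Delta^2}>0 .
\]
\item[(ii)] If $\min(4,d-d^*)>64\{p/m+(dq)^{-1/2}\}$, then $R(\bh_d^{S+};\beta)>R(\bt;\beta)$ for some $\beta$ and some symmetric i.i.d.\ law.
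\end{enumerate}
\end{thm}
The proof is given in the Appendix. For skewed errors, \eqref{skew} cannot be omitted in any dimension.

\begin{thm}\label{skewthm}
Suppose that $P\br\ne0$. For every $d>0$ and every bounded i.i.d.\ law with mean zero and third moment $\mu_3\ne0$, there is a $\beta$ with $R(\bh_d^{S+};\beta)>R(\bt;\beta)$.
\end{thm}
\begin{proof}
For large $t$ we have $\D=c(c-2v-2t\zeta)/z$. Therefore
\[
tE\D\to-2E(c\zeta)=-2(c_0/m)\,\mu_3\,u'\br\qquad(t\to\infty).
\]
The limit is positive for one of the choices $u=\pm P\br/\|P\br\|$.
\end{proof}

\begin{cor}\label{asym}
Consider a sequence of designs with
\begin{equation}\label{regime}
q\to\infty,\qquad p/n\to0,\qquad\lm=o(q^2),
\end{equation}
and constants $d$ bounded away from zero. The last condition in \eqref{regime} is automatic if $n=o(q^3)$. The following statements hold from some term of the sequence on.
\begin{enumerate}
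\item[(i)] If $\liminf(d^*-d)>0$, then $\bh_d^{S+}$ dominates $\bt$ for all symmetric exchangeable laws. It does so for all exchangeable laws if and only if $P\br=0$.
\item[(ii)] If $\liminf(d-d^*)>0$, then dominance fails for a symmetric i.i.d.\ law.
\item[(iii)] For $d=d_0$, the conclusion of (i) holds if $\limsup\kappa<1$, and in particular if $\limsup\lm<2$.
\end{enumerate}
Neither of the constants $1$ and $2$ in (iii) can be increased.
\end{cor}
\begin{proof}
Parts (i) and (ii) follow from Theorems \ref{main} and \ref{skewthm}. Part (iii) follows from Theorem \ref{bounds} and $d_0\to1$.

For sharpness, take $q$ orthogonal columns with entries $\pm1$ and sum zero on $n_1$ runs. Add $n-n_1$ centre runs, fit an intercept, and restrict all slopes. Each $\ell_i$ is then $0$ or $b=n/n_1$, so $\kappa^2=b-1$ and $d^*=(3-b)^+$. If $b$ tends to a finite limit above $2$, part (ii) applies to $d_0$.
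\end{proof}

These two-level designs satisfy \eqref{skew}. Under \eqref{regime}, their usual PRSE thus dominates for all exchangeable laws if the limiting proportion of centre runs is below one half. It fails to do so if that proportion is above one half.

\begin{rem}
The condition $\lm=o(q^2)$ cannot be relaxed to $\lm=O(q^2)$. Take a two-level design as above with $q-1$ columns, in which runs $1$ and $2$ are the only centre runs. Add the regressor $u=(1,-1,0,\dots,0)'/\sqrt2$ and let $n\ge300q^3$. Then $P\br=0$, $\lm=n/(2q)$, and $d^*\ge2-2/q$ by Theorem \ref{bounds}.

Let $d=1$. Under $\Ol$ we always have $c\le2q$, and for $I=2$ its value $c_2$ is at least $q/2$. Choose $t=\sqrt{n/2}+\sqrt{c_2}$. Then \eqref{D} gives $\D\ge\sqrt{qn}$ for $I=2$, $\D\ge-2q$ for $I=1$, and $\D\ge-2cv/t^2\ge-16q^2/n$ otherwise. Hence $E_\Ol\D>0$, and dominance fails by Lemma \ref{iid}.
\end{rem}

The constants in Theorem \ref{main} are large. The next result gives up the sharp boundary, but applies in moderate dimensions and does not need $p/n$ to be small.

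\begin{thm}\label{moderate}
Let $m\ge q\ge25$ and $\omega=\max_i|nM_{ii}/m-1|$, and suppose that
\[
\Gamma:=q^2\{1-\tfrac72(\kappa+\omega)^2\}-(26+10\omega)q+30>0 .
\]
Then under (E), for every $\beta$,
\[
R(\bt;\beta)-R(\bh^{S+}_{d_0};\beta)\ge\frac{\Gamma\sigma^2}{q+\Delta^2}.
\]
\end{thm}
This too is proved in the Appendix. If $P$ and $M$ have constant diagonals, then \eqref{skew} holds and $\Gamma=q^2-26q+30>0$. In every such design with $m\ge q\ge25$, the usual PRSE therefore dominates LS for all exchangeable laws.

\begin{cor}\label{oneway}
Consider a one-way layout with $k$ groups, each of size at least two, and the usual PRSE for the restriction that all group means are equal.
\begin{enumerate}
\item[(i)] If $k\ge26$, it dominates LS for all exchangeable laws if and only if the group sizes are equal. The same holds with i.i.d.\ laws in place of exchangeable laws.
\item[(ii)] If $4\le k\le11$ and the groups have a sufficiently large common size, dominance fails for some i.i.d.\ law.
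\end{enumerate}
\end{cor}
\begin{proof}
Here $q=k-1<m$, and $M_{ii}=1-1/n_j$ on a group of size $n_j$. Thus $P\br=0$ exactly when the sizes are equal. Part (i) follows from Theorems \ref{skewthm} and \ref{moderate}.

For (ii), $v=q$ and $c=qd_0$ are constant under $\Ol$. Take $u$ opposite to the first column of $P$. Then $\zeta=-\sqrt q$ with probability $1/(q+1)$, and $\zeta=1/\sqrt q$ otherwise. For $t=\sqrt q+\sqrt c$,
\[
\frac{E_\Ol\D}c=\frac{t^2+c-q}{q+1}\Big\{\frac1c+\frac q{t^2+q+2t/\sqrt q}\Big\}-1 .
\]
As the group size grows, $c\to q-2$. For $q=3,\dots,10$ the limits of the right side are, to three decimals,
\[
0.667,\quad0.371,\quad0.235,\quad0.154,\quad0.099,\quad0.059,\quad0.029,\quad0.005 .
\]
Lemma \ref{iid} completes the proof.
\end{proof}

\section{Concluding Remarks}
Under elliptical errors, dominance of the PRSE depends on the design only through its dimensions. Under exchangeable or i.i.d.\ errors, in the regime \eqref{regime}, it depends on two further features. The distribution of the leverages decides how much shrinkage survives outliers. The vector $P\br$ decides whether any shrinkage survives skewness. Both can be computed before the responses are observed.

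The second obstacle is cheap to remove. If $P\br\ne0$ and $q\ge4$, leave the single direction $P\br$ unshrunk. This does not change $M$, and \eqref{skew} holds for the remaining $q-1$ restrictions.

The boundary $d^*$ is established only up to the explicit margins in Theorem \ref{main}. Part (i) of that theorem is void unless $q$ is in the tens of thousands, so Theorem \ref{moderate} is the statement to use for designs of ordinary size. We have not determined the exact boundary when $p/n$ stays away from zero, nor settled balanced one-way layouts with $12$ to $25$ groups.

\section{Appendix}
\textbf{Proof of Theorem \ref{closure}}\\
By induction it is enough to treat $wU+\bar wU'$, where $U,U'\in\Cl$ are independent, $\frac12\le w<1$ and $\bar w=1-w$. Fix $s\in[\frac12,1]$. For $a\ge0$ put
\[
s'=\frac{s+a}w,\qquad\alpha=\frac{2s+1}{w(2s'+1)}=\frac{2s+1}{2s+1+2a-\bar w}>0 .
\]
We claim that if $s'\ge1$ or $a\le\frac72\bar w$, then
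\begin{equation}\label{key}
\phi_s(wx+a)\le\alpha\phi_{s'}(x)+2\alpha-2\qquad\text{for all }x\ge0 .
\end{equation}
Put $g=s'+x\ge\frac12$, so that $s+wx+a=wg$. If $g\ge1$, the right side of \eqref{key} equals $(2s+1)/(wg)-2$, and Lemma \ref{lphi}(ii) applies. If $g<1$, both functions are on their linear branches, and the right side minus the left side is
\[
(2s+1)\frac{\bar w}w-\bar wg-(1-\alpha)(1-g).
\]
In this case $s'<1$, so $a\le\frac72\bar w$ and $1-\alpha\le(2a-\bar w)^+/2\le3\bar w$. The difference is therefore at least $\bar w\{2-g-3(1-g)\}=\bar w(2g-1)\ge0$. This proves \eqref{key}.

Define $U''=U'$ if $\bar w\ge\frac13$, and $U''=\min(U',\frac72)$ if $\bar w<\frac13$. Then $a=\bar wU''$ always meets the condition for \eqref{key}, because $\bar w\ge\frac13$ and $U'>\frac72$ force $s'>1$. For this $a$,
\[
2\alpha-2=\phi_{s^*}(U''),\qquad s^*=\frac{2s+w}{2\bar w}\ge\frac32 .
\]
Condition on $U'$, and use the monotonicity of $\phi_s$ and $E\phi_{s'}(U)\le0$. This gives
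\[
E\phi_s(wU+\bar wU')\le E\phi_s(wU+\bar wU'')\le E\phi_{s^*}(U'').
\]
Since $E\phi_1(U')\le0$, it remains to show that $(s^*+\frac12)\phi_{s^*}(U'')\le\frac32\phi_1(U')$. Where $U''=U'$, this is Lemma \ref{lphi}(iii). Elsewhere $U''=\frac72$ and $\bar w<\frac13$, so $s^*\ge\frac52$. The same lemma then gives
\[
(s^*+\tfrac12)\phi_{s^*}(\tfrac72)\le3\phi_{5/2}(\tfrac72)=-3\le\tfrac32\phi_1(U'),
\]
which finishes the proof.\qed

\bigskip\noindent\textbf{Proof of Theorem \ref{bounds}}\\
If $G(d)\le0$, the choice $s=1$ gives $E\{L/(d+L)\}\ge\frac13$. By Jensen's inequality the left side is at most $1/(d+1)$, with equality only for $L\equiv1$. Hence $d^*\le2$, with equality only in that case. If $L$ takes only the values $0$ and $b$, the left side is $1/(d+b)$, so $d^*\le(3-b)^+$; here $\kappa^2=b-1$. Since $\phi_s(x)\le0$ for $x\ge\frac12$, we also have $d^*\ge2\min_i\ell_i$.

It remains to show that $G(d)\le0$ when $d=2-\kappa^2>0$. Equivalently, we need $E\Phi(d-l,L,d)\le0$ for $0\le l\le d/2$. With $U=(L-l)^+$,
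\begin{equation}\label{rep}
\Phi(d-l,L,d)=d-2l+(l-L)^+-(3d-2l)\frac U{d+U}.
\end{equation}
Put $g=3-l$. We use the tangent bound $1/(d+U)\ge(2g-d-U)/g^2$.

Suppose first that $d\ge1$, and let $\rho=E(l-L)^+$. Then $EU=1-l+\rho$ and $EU^2\le2-d+(1-l)^2$. Substituting in \eqref{rep} and expanding gives
\[
g^2E\Phi(d-l,L,d)\le-3l(2-d)^2+\rho\,\{g^2-(3d-2l)(2g-d)\}.
\]
Since $\frac13\le d/g\le1$, we have $(3d-2l)(2g-d)\ge2d(2g-d)\ge g^2$. Both terms are thus nonpositive.

Suppose next that $d<1$. For $l=0$ the tangent bound gives, for every $x\ge0$,
\[
\Phi(d,x,d)\le f(x):=d-\tfrac d3\,x(6-d-x).
\]
Moreover $Ef(L)=0$, because $EL^2=3-d$. If $x\ge d/2$, then $\Phi(d-l,x,d)\le\Phi(d,x,d)\le f(x)$. If $x<d/2$, then $\Phi(d-l,x,d)\le d-2x\le f(x)$, because $d(6-d)\le6$. Taking expectations completes the proof.\qed

\bigskip\noindent\textbf{Proof of Theorem \ref{main}}\\
(i) By \eqref{mix} and Lemma \ref{moments}(ii), it is enough to prove
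\begin{equation}\label{goal}
E\D\le-\frac{d^*-d-\varepsilon}9\cdot\frac{c_0^2}{c_0+t^2}
\end{equation}
for a permutation law with $E(c\zeta)=0$. The hypothesis implies $d<2$ and $p<m$, so $c\le2c_0\le4q$.

Take $Y$ from Lemma \ref{couple}. For $\tau\le2c_0$, the Lipschitz bounds on $\Phi$ and Lemma \ref{margin}(i) give
\begin{equation}\label{step1}
E\Phi(\tau,v,c)\le c_0E\phi_{\tau/c_0}(Y/d)+2E|c-c_0|+3E|v-qY|\le-c_0\Lambda,
\end{equation}
where
\[
\Lambda=\frac{d^*-d}9-\frac{4p}m-\frac{12}{d\sqrt q}>0 .
\]

\emph{The case $t^2\le2c_0$.} Here $4tE|\zeta|\le8\sqrt q$. By \eqref{crude} and \eqref{step1}, $E\D\le-c_0\{\Lambda-8/(d\sqrt q)\}$, which implies \eqref{goal}.

\emph{The case $t^2>2c_0$.} By Lemma \ref{lphi}(iii),
\[
\Phi(t^2,v,c)\le\rho(c)\,\Phi(2c_0,v,c),\qquad\rho(c)=\frac{2c_0+c/2}{t^2+c/2}.
\]
We have $0\le\rho'\le1/(2t^2)$, $\rho(c_0)\ge2c_0/t^2$ and $|\Phi|\le4c_0$. Replace $\rho(c)$ by $\rho(c_0)$, and use \eqref{step1} and Lemma \ref{moments}(i). This yields
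\begin{equation}\label{step2}
t^2E\Phi(t^2,v,c)\le-2c_0^2\Lambda+4c_0^2\,p/m .
\end{equation}

To compare $\D$ with $\Phi$, put $K=t^2+v$, $N=t^2+c-v$ and $\eta=K-z^*$. Since $K\ge c$, we have $\eta\le-2t\zeta$ and $|\eta|\le2t|\zeta|$. Applying the identity $\psi K=c+\psi\eta$ twice gives
\[
\D-\Phi(t^2,v,c)=\frac{Nc\eta}{K^2}+\frac{N\psi\eta^2}{K^2}.
\]
From $t\le\sqrt z+\sqrt v$ we get $N\le z+2\sqrt{zv}+c$, and hence $\psi N\le2(c+\sqrt{cv})$. From $t^2\ge c$ and $K\ge2t\sqrt v$ we get
\[
\Big|\frac{t^2N}{K^2}-1\Big|\le\frac{c+3v}K\le\frac{\sqrt c+\frac32\sqrt v}t .
\]
Consequently
\[
t^2\{\D-\Phi(t^2,v,c)\}\le-2tc\zeta+2c|\zeta|\big(\sqrt c+\tfrac32\sqrt v\big)+8c\zeta^2+8\zeta^2\sqrt{cv}.
\]
The first term has mean zero. By the Cauchy--Schwarz inequality and \eqref{zv}, the other three have means at most $14c_0\sqrt q$, $10c_0\sqrt q$ and $16\sqrt{c_0q\lm}$. Adding \eqref{step2}, we obtain
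\[
t^2E\D\le-2c_0^2\Big\{\frac{d^*-d}9-\frac{6p}m-\frac{24}{d\sqrt q}-\frac{8\sqrt{\lm}}{d^{3/2}q}\Big\}=-\frac{2c_0^2}9\,(d^*-d-\varepsilon).
\]
This again implies \eqref{goal}.

(ii) Let $s\in[\frac12,1]$ attain $G(d)$, and take $t^2=sc_0$. Under the signed outlier law, $v$ is distributed as $qL$. By \eqref{crude} and Lemma \ref{moments}(i),
\[
E\D\ge E\Phi(t^2,qL,c_0)-2E|c-c_0|-4t\ge c_0\Big\{G(d)-\frac{4p}m-\frac4{\sqrt{dq}}\Big\}.
\]
This is positive by Lemma \ref{margin}(ii), and Lemma \ref{iid} applies.\qed

\bigskip\noindent\textbf{Proof of Theorem \ref{moderate}}\\
By \eqref{mix}, it is enough to prove $(q+t^2)E\D\le-\Gamma$ for a permutation law with $E(c\zeta)=0$. Here $\nu\ge2q\ge50$, so $\bar\gamma\le1.001$. Put $a=(q-2)/(m+2)$, so that $c=a\,\epsilon'M\epsilon$, and put $\delta=q-c_0=2+2a$. Then
\begin{equation}\label{small}
2\le\delta\le4,\qquad\tfrac94\delta^2-10\delta\le-4,\qquad ac_0\le\frac{q(q-2)^2}{(q+2)^2}\le q-6 .
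\end{equation}

This time let $K=q+t^2$, $\lambda=t^2/K$ and $\eta=K-z^*$. Using $\psi K=c+\psi\eta$ twice in \eqref{D},
\begin{align*}
K\D&=-c(q+v-c)+\lambda c\eta+\lambda\psi\eta^2-\psi\eta(v-c)\\
&\le-c(q+v-c)+\lambda c(q-v-2t\zeta)+\tfrac54\psi\eta^2+(v-c)^2 .
\end{align*}
Since $\eta=\max(K,q)-\max(z,c)$, we have $\eta^2\le(K-z)^2+(c-q)^2$. Further,
\[
K-z=B-2\zeta(t+\zeta),\qquad B:=q-v+2\zeta^2,
\]
and $\psi(t+\zeta)^2\le\psi z\le c$. Hence $\psi(K-z)^2\le2B^2+8c\zeta^2$. It follows that
\begin{equation}\label{split}
K\,E\D\le(1+\lambda)\{qc_0-E(cv)\}-2qc_0+Ec^2+EQ,
\end{equation}
where
\[
Q=\tfrac52B^2+10c\zeta^2+\tfrac54(c-q)^2+(v-c)^2 .
\]

Under $\Ol$, the standard deviation of $v$ is $q\kappa$, and $|c-c_0|\le c_0\omega$. Lemma \ref{moments}(iii) and $\gamma_1(\nu-m)\le\nu$ therefore give
\begin{align*}
qc_0-E(cv)&\le2\gamma_1qc_0/\nu+q^2\kappa\omega\le1.001\,c_0+q^2\kappa\omega,\\
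Ec^2&\le c_0^2(1+2\gamma_1/m-2\gamma_1/\nu)+q^2\omega^2\le(q-2)c_0+q^2\omega^2 .
\end{align*}
Since $c_0\ge q-4$, the terms of \eqref{split} other than $EQ$ add up to at most
\begin{equation}\label{mainterm}
-q^2+4.01\,q+q^2(2\kappa\omega+\omega^2).
\end{equation}

Replacing the constant $q$ in $Q$ by $q\|\epsilon\|^2/\nu$ makes $Q$ a nonnegative homogeneous quartic, without changing it under any permutation law. For a symmetric matrix $A$ with $A\one=0$ we have $E_\N(\epsilon'A\epsilon)^2=(\tr A)^2+2\tr A^2$. This gives
\begin{gather*}
E_\N B^2\le2q+4,\qquad E_\N(c\zeta^2)=c_0,\\
E_\N(c-q\|\epsilon\|^2/\nu)^2\le\delta^2+2ac_0,\qquad E_\N(v-c)^2=\delta^2+2q+2ac_0 .
\end{gather*}
By \eqref{small},
\[
E_\N Q\le17q+10+\tfrac94\delta^2-10\delta+\tfrac92ac_0\le21.5\,q-21 .
\]
Under $\Ol$ we use $\zeta^2\le v$, which gives $B^2\le(q-v)^2+4q\zeta^2$. Then
\begin{align*}
E_\Ol Q&\le\tfrac52(q^2\kappa^2+4q)+10c_0(1+\omega)+\tfrac54(\delta^2+q^2\omega^2)+\delta^2+q^2(\kappa+\omega)^2\\
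&\le20q+10q\omega+q^2\big(\tfrac72\kappa^2+2\kappa\omega+\tfrac94\omega^2\big).
\end{align*}
By Lemma \ref{moments}(iii), $EQ$ is at most the last expression with $20q$ replaced by $21.53\,q-21$. Adding \eqref{mainterm},
\[
K\,E\D\le-q^2+25.54\,q-21+10q\omega+\tfrac72q^2(\kappa+\omega)^2\le-\Gamma,
\]
where the last step uses $q\ge25$.\qed

\section*{References}
\begingroup
\parindent=0pt \parskip=4pt
\newcommand{\itm}{\par\hangindent=25pt}

\itm Arashi, M., Saleh, A. K. Md. E. and Tabatabaey, S. M. M. (2012). Regression model with elliptically contoured errors. arXiv:1203.4427.

\itm Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. {\em Ann. Math. Statist.} {\bf41}, 642--645.

\itm Box, G. E. P. and Watson, G. S. (1962). Robustness to non-normality of regression tests. {\em Biometrika} {\bf49}, 93--106.

\itm Breusch, T. S., Robertson, J. C. and Welsh, A. H. (1997). The emperor's new clothes: a critique of the multivariate $t$ regression model. {\em Statist. Neerlandica} {\bf51}, 269--286.

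\itm Cellier, D., Fourdrinier, D. and Robert, C. (1989). Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. {\em J. Multivariate Anal.} {\bf29}, 39--52.

\itm Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. {\em Ann. Statist.} {\bf50}, 2737--2766.

\itm Fourdrinier, D., Strawderman, W. E. and Wells, M. T. (2018). {\em Shrinkage Estimation}. Springer, Cham.

\itm H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. {\em Ann. Math. Statist.} {\bf32}, 506--523.

\itm Hoaglin, D. C. and Welsch, R. E. (1978). The hat matrix in regression and ANOVA. {\em Amer. Statist.} {\bf32}, 17--22.

\itm James, W. and Stein, C. (1961). Estimation with quadratic loss. {\em Proc. Fourth Berkeley Symp. Math. Statist. Probab.} {\bf1}, 361--379.

\itm Kelker, D. (1970). Distribution theory of spherical distributions and a location-scale parameter generalization. {\em Sankhy\=a A} {\bf32}, 419--430.

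\itm Saleh, A. K. Md. E. (2006). {\em Theory of Preliminary Test and Stein-Type Estimation with Applications}. Wiley, New York.

\itm Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. {\em Ann. Math. Statist.} {\bf43}, 1481--1490.

\itm Shinozaki, N. (1984). Simultaneous estimation of location parameters under quadratic loss. {\em Ann. Statist.} {\bf12}, 322--335.

\itm Srivastava, M. S. and Bilodeau, M. (1989). Stein estimation under elliptical distributions. {\em J. Multivariate Anal.} {\bf28}, 247--259.

\itm Ullah, A., Srivastava, V. K. and Chandra, R. (1983). Properties of shrinkage estimators in linear regression when disturbances are not normal. {\em J. Econometrics} {\bf21}, 389--402.

\itm Xia, L., Feng, O. Y., Feng, Y., Xu, M. and Samworth, R. J. (2026). Is the regression $F$-test doubly robust? arXiv:2609.39905.

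\itm Xu, J.-L. (1997). Simultaneous estimation of location parameters for sign-invariant distributions. {\em Ann. Statist.} {\bf25}, 2259--2272.
\par
\endgroup

\end{document}
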